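\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short proof of the throughput ordering in an asymmetric two-server loss system with prolonged service time at non-dedicated servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Xie and Zhu compared three flexibility designs for a two-server loss system with Poisson arrivals and exponential service times, in which service at a non-dedicated server is slower. For unequal positive arrival rates, their main theorem states that the throughputs of the independent, partial flexibility and full flexibility systems pass through four orderings as the non-dedicated service rate grows. We give a short proof of this theorem for the whole parameter range in which it was stated. A flow balance at each server writes every throughput difference as a gain minus a loss. In the only interval where the sign is in doubt, a rescaling makes the gain increasing and the loss decreasing. The proof needs no closed form for the throughput of the full flexibility system, and every step can be checked by hand.
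\end{abstract}

\begin{keyword}
Flexibility \sep loss system \sep prolonged service time \sep flow balance
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

A customer who is redirected to a non-dedicated server may occupy it for longer than usual. Hospitals provide an example: patients placed in the ward of another service tend to have longer stays~\cite{song2020capacity}. Redirecting therefore saves one customer at the risk of blocking later ones.

This trade-off bears on how much flexibility a system should have. Limited flexibility can deliver most of the benefit of full flexibility~\cite{jordan1995benefits}, and sharing servers can be harmful when service times differ~\cite{smith1981resource}. For loss systems with overflow, coupling methods give performance bounds~\cite{jonckheere2008bounds}, and routing decisions can be assessed through the future losses that an admitted customer causes~\cite{key1990optimal,ott1992separable}.

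Chen, Xie and Zhu~\cite{chen2020flexibility} studied the trade-off in a Markovian loss model with $2$ servers and $2$ types of customers arriving at unequal positive rates. Their main result, Theorem~13 of the arXiv version, orders the throughputs of three designs by means of three thresholds on the non-dedicated service rate. Their proof, the only one we know of, solves Markov chains with $9$ and $6$ states and examines the resulting polynomials in three parameters. The main polynomial verifications are omitted there. Moreover, two of the thresholds are inferred to be unique because the relevant polynomial changes sign and is a difference of increasing convex functions~\cite[Appendix~E]{chen2020flexibility}. This step needs a further argument, since every polynomial on $[0,1]$ is such a difference.

Our contribution is a short and complete proof of the same theorem, including the uniqueness and the order of the thresholds. We first express the throughput differences through the fractions of time that the servers spend on non-dedicated customers. This gives one threshold at once. We then divide these fractions by the probability of one particular state. The ratios follow from a few balance equations, and their monotonicity gives the other two thresholds. The model and the theorem are due to~\cite{chen2020flexibility}, and our first step is a single-server form of the cost accounting familiar from~\cite{key1990optimal,ott1992separable}. No result of these papers is used in the proofs, which are given in the appendix.

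\section{Problem description and model formulation}\label{sec:model}

Type $1$ and Type $2$ customers arrive in independent Poisson streams of rates $\alpha=\rho$ and $\beta=k\rho$. Server $i$ is dedicated to Type $i$, and there is no waiting room. Service times are exponential and independent of each other and of the arrivals. Their rate is $1$ at the dedicated server and $\gamma$ at the other server, where $\gamma$ is called the \emph{prolonged coefficient}. Throughout, $\rho>0$, $k\in(0,1]$ and $\gamma\in(0,1]$.

A customer whose dedicated server is idle is served there. Otherwise the customer is lost, unless the other server is idle and redirecting is permitted. Redirecting is permitted for neither type in the \emph{independent system}, for Type $1$ only in the \emph{partial flexibility system}, and for both types in the \emph{full flexibility system}. The respective throughputs $T_{is}$, $T_{ps}$ and $T_{fs}$ are the long-run rates of admissions or, equivalently, of service completions.

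Each server is idle (state $0$), serving a dedicated customer (state $d$), or serving a non-dedicated customer (state $n$). Let $\pi$ and $p$ be the stationary distributions of the full and the partial flexibility system. We write states as subscripts, with Server $1$ first. The two chains are irreducible on $\{0,d,n\}^2$ and $\{0,d\}\times\{0,d,n\}$, so the probabilities
\[
x_1=\pi_{n0}+\pi_{nd}+\pi_{nn},\qquad
x_2=\pi_{0n}+\pi_{dn}+\pi_{nn},\qquad
y=p_{0n}+p_{dn},\qquad
v=\pi_{n0}
\]
are positive. The first three are the fractions of time spent on non-dedicated customers. Finally, let
\[
t_1=\frac{\alpha}{1+\alpha},\qquad t_2=\frac{\beta}{1+\beta},
\]
so that $0<t_2\le t_1<1$.

\begin{proposition}\label{pro:differences}
The throughputs satisfy
\begin{align}
T_{ps}-T_{is}&=y(\gamma-t_2),\label{eq:pi}\\
T_{fs}-T_{is}&=x_2(\gamma-t_2)-x_1(t_1-\gamma),\label{eq:fi}\\
T_{fs}-T_{ps}&=(x_2-y)(\gamma-t_2)-x_1(t_1-\gamma).\label{eq:fp}
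\end{align}
\end{proposition}

In words, a unit of time that Server $i$ gives to non-dedicated customers yields $\gamma$ completions and displaces $t_i$ completions.

\section{Time spent on non-dedicated customers}\label{sec:occupation}

The signs in Proposition~\ref{pro:differences} depend on $x_1$, $x_2$ and $x_2-y$ only up to a common positive factor. We measure these quantities in units of $v$, which never has to be computed. Put $s=\alpha+\beta$, $h=1+\alpha+\gamma$ and
\begin{equation}\label{eq:omega}
\omega=\frac{\alpha(\alpha-\beta)}{\Delta},\qquad
\Delta=\alpha^2+\beta^2+2\beta\gamma+\frac{2\alpha\beta}{s+2}\Bigl(s+\frac{4\gamma}{1+\gamma}\Bigr).
\end{equation}
Since $\Delta>\alpha^2$, we have $0\le\omega<1$.

\begin{lemma}\label{lem:ratios}
We have
\begin{align}
\frac{x_1}{v}&=1+\beta+\gamma+\frac{\alpha}{\gamma}+(1-\gamma)\omega,\label{eq:x1}\\
\frac{\gamma x_2}{v}&=\alpha+\frac{\gamma h}{\beta}(\alpha+2\gamma\omega)+(1+\gamma)\gamma\omega,\label{eq:x2}\\
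\frac{1}{\gamma y}&=\frac1\gamma+\frac{(1+\beta)(1+m)}{\alpha},
\quad\text{where } m=\frac1\alpha+\frac{\alpha+2}{(s+2)h},\label{eq:y}\\
\frac{x_2-y}{v}&=(1+\beta)yE,
\quad\text{where } E=\frac1\alpha+(1-\gamma)\frac{\alpha+2+\gamma(1-\omega)}{(s+2)h}.\label{eq:excess}
\end{align}
In particular, $x_2>y$.
\end{lemma}

\section{Identical service times and the symmetric system}\label{sec:special}

All the weights $y$, $x_1$, $x_2$ and $x_2-y$ in \eqref{eq:pi}--\eqref{eq:fp} are now known to be positive. Reading off the signs gives the ordering outside $[t_2,t_1]$.

\begin{proposition}\label{pro:outside}
If $\gamma<t_2$, then $T_{fs}<T_{ps}<T_{is}$. If $\gamma>t_1$, then $T_{is}<T_{ps}<T_{fs}$.
\end{proposition}

This covers two scenarios that are computed separately in~\cite{chen2020flexibility}. With identical service times we have $\gamma=1>t_1$, so full flexibility is best. In the symmetric system we have $k=1$ and $t_1=t_2$, so the ordering reverses at the single point $\gamma=\frac{\rho}{\rho+1}$.

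\section{The general optimal flexibility design}\label{sec:general}

It remains to treat $\gamma\in[t_2,t_1]$, where the two terms in \eqref{eq:fi} and in \eqref{eq:fp} compete. The next lemma allows us to rescale them so that they move in opposite directions.

\begin{lemma}\label{lem:monotone}
Fix $\rho$ and $k$, and consider the positive continuous functions
\[
A=\frac{x_1}{v},\qquad B=\frac{\gamma x_2}{v},\qquad C=\frac{\gamma(x_2-y)}{(1-\gamma)v}
\]
of $\gamma\in(0,t_1]$. Then $A$ is nonincreasing, and $B$ and $C$ are nondecreasing.
\end{lemma}

We can now state the theorem of Chen, Xie and Zhu. The statement includes the facts about the thresholds in their Lemmas~9 and~12, and keeps their labels $g$, $b$ and $r$.

\begin{theorem}[Ordering of the throughputs]\label{thm:ordering}
Fix $\rho\in(0,\infty)$ and $k\in(0,1)$. Each of the equations $T_{ps}=T_{is}$, $T_{fs}=T_{is}$ and $T_{fs}=T_{ps}$ has exactly one solution $\gamma\in(0,1)$. These solutions, denoted by $\gamma^g$, $\gamma^b$ and $\gamma^r$ respectively, satisfy
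\[
0<\gamma^g=\frac{k\rho}{k\rho+1}<\gamma^b<\gamma^r<\frac{\rho}{\rho+1}.
\]
Moreover,
\begin{enumerate}
\item $T_{fs}<T_{ps}<T_{is}$ if $0<\gamma<\gamma^g$;
\item $T_{fs}<T_{is}<T_{ps}$ if $\gamma^g<\gamma<\gamma^b$;
\item $T_{is}<T_{fs}<T_{ps}$ if $\gamma^b<\gamma<\gamma^r$;
\item $T_{is}<T_{ps}<T_{fs}$ if $\gamma^r<\gamma<1$.
\end{enumerate}
\end{theorem}

Taking the largest throughput in each case recovers \cite[Corollary~14]{chen2020flexibility}.

\begin{corollary}[Optimal flexibility design]
For $\rho\in(0,\infty)$ and $k\in(0,1)$, the best of the three designs is the independent system if $0<\gamma<\gamma^g$, partial flexibility if $\gamma^g<\gamma<\gamma^r$, and full flexibility if $\gamma^r<\gamma<1$.
\end{corollary}

The proof also explains the position of the thresholds. Redirecting to Server $2$ pays as soon as $\gamma$ exceeds $t_2$, the throughput of that server when it works alone. Redirecting to Server $1$ lowers the output of that server as long as $\gamma<t_1$. However, it also sends more Type $1$ customers to Server $2$, because $x_2>y$. This indirect gain is why full flexibility becomes optimal before $\gamma$ reaches $t_1$.

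\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{The balance equations}\label{apx:balance}

Let $q$ stand for either $\pi$ or $p$, with $p_{n0}=p_{nd}=p_{nn}=0$. In both systems,
\begin{align}
s\,q_{00}&=q_{d0}+q_{0d}+\gamma q_{n0}+\gamma q_{0n},\label{eq:b00}\\
(s+1)q_{d0}&=\alpha q_{00}+q_{dd}+\gamma q_{dn},\label{eq:bd0}\\
2q_{dd}&=\beta q_{d0}+\alpha q_{0d},\label{eq:bdd}\\
(1+\gamma)q_{dn}&=\alpha(q_{d0}+q_{0n}),\label{eq:bdn}\\
\gamma(q_{0n}+q_{dn}+q_{nn})&=\alpha(q_{d0}+q_{n0}).\label{eq:cut}
\end{align}
The first four equations balance single states. The last equates the rates at which Server $2$ leaves and enters state $n$. In the full flexibility system we also have
\begin{equation}\label{eq:bnn}
2\gamma\pi_{nn}=\alpha\pi_{n0}+\beta\pi_{0n}.
\end{equation}
The rules of that system treat the two servers alike. Hence, for $q=\pi$, every identity derived from these equations has a valid \emph{mirror image}, obtained by exchanging the two subscripts and exchanging $\alpha$ with $\beta$.

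\section{Proof of Proposition~\ref{pro:differences}}

\begin{proof}
In any of the three systems, let $I$ and $x$ be the probabilities that Server $2$ is in state $0$ and in state $n$. This server enters state $d$ only from state $0$, at rate $\beta$, and leaves it at rate $1$. So state $d$ has probability $\beta I$, and
\begin{equation}\label{eq:idle}
(1+\beta)I=1-x.
\end{equation}
Server $2$ therefore completes services at rate $\beta I+\gamma x=t_2+x(\gamma-t_2)$. The same argument applies to Server $1$. Adding the two rates gives $T_{is}=t_1+t_2$, \eqref{eq:pi} and \eqref{eq:fi}, and subtraction gives \eqref{eq:fp}.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:ratios}}

\begin{proof}
\emph{Two identities for both systems.}
Put $j=\gamma q_{nn}-\alpha q_{n0}$, so that \eqref{eq:cut} reads $\gamma q_{dn}=\alpha q_{d0}-\gamma q_{0n}-j$. Substituting this into \eqref{eq:bdn}, multiplied by $\gamma$, gives
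\begin{equation}\label{eq:first}
\alpha q_{d0}=\gamma h\,q_{0n}+(1+\gamma)j.
\end{equation}
Substituting it and \eqref{eq:bdd} into \eqref{eq:bd0} gives $(\beta+2)q_{d0}=2\alpha q_{00}+\alpha q_{0d}-2\gamma q_{0n}-2j$. We eliminate $q_{0d}$ by \eqref{eq:b00} and obtain
\begin{equation}\label{eq:second}
(s+2)(\alpha q_{00}-q_{d0})=\alpha\gamma q_{n0}+(\alpha+2)\gamma q_{0n}+2j.
\end{equation}

\emph{Proof of \eqref{eq:x1} and \eqref{eq:x2}.}
Take $q=\pi$ and define $w$ by $j=\gamma wv$. By \eqref{eq:bnn}, we have $\beta\pi_{0n}=\alpha v+2j$, and the mirror image $\gamma\pi_{nn}-\beta\pi_{0n}$ of $j$ equals $-j$. Together with \eqref{eq:first} and its mirror image, this gives
\begin{equation}\label{eq:three}
\begin{aligned}
\beta\pi_{0n}&=v(\alpha+2\gamma w),\\
\alpha\beta\pi_{d0}&=\gamma v\,[h(\alpha+2\gamma w)+\beta(1+\gamma)w],\\
\beta\pi_{0d}&=\gamma v\,[1+\beta+\gamma-(1+\gamma)w].
\end{aligned}
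\end{equation}
To find $w$, multiply \eqref{eq:second} by $\beta$ and subtract $\alpha$ times the mirror image of \eqref{eq:second}. The term $\pi_{00}$ cancels, leaving
\[
(s+2)(\alpha\pi_{0d}-\beta\pi_{d0})=2\gamma(\beta\pi_{0n}-\alpha v)+2sj=2(s+2\gamma)j.
\]
After multiplying by $\alpha\beta/((s+2)\gamma v)$ and inserting \eqref{eq:three}, this becomes
\[
(1+\gamma)\bigl[\alpha(\alpha-\beta)-(\alpha^2+\beta^2+2\beta\gamma)w\bigr]-2\alpha\beta\gamma w
=\frac{2\alpha\beta(s+2\gamma)}{s+2}\,w.
\]
Since $\gamma(s+2)+s+2\gamma=s(1+\gamma)+4\gamma$, it says that $\alpha(\alpha-\beta)=w\Delta$. Thus $w=\omega$. By \eqref{eq:cut} and its mirror image, $\gamma x_2=\alpha(\pi_{d0}+v)$ and $\gamma x_1=\beta(\pi_{0d}+\pi_{0n})$. Now \eqref{eq:three} yields \eqref{eq:x1} and \eqref{eq:x2}.

\emph{Proof of \eqref{eq:y} and \eqref{eq:excess}.}
The relation $j=\gamma\omega q_{n0}$ also holds for $q=p$, where both sides vanish. In either system, use \eqref{eq:first} to eliminate $q_{0n}$ from \eqref{eq:second}. As $2h-(\alpha+2)(1+\gamma)=\alpha(1-\gamma)$, we get
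\[
q_{00}=m\,q_{d0}+\frac{\gamma h+(1-\gamma)\gamma\omega}{(s+2)h}\,q_{n0}
=m(q_{d0}+q_{n0})-E\,q_{n0},
\]
where the second equality uses $\alpha+2-\gamma h=(1-\gamma)(\alpha+2+\gamma)$. In the notation of \eqref{eq:idle}, we have $I=q_{00}+q_{d0}+q_{n0}$, and $q_{d0}+q_{n0}=\gamma x/\alpha$ by \eqref{eq:cut}. Hence $I=(1+m)\gamma x/\alpha-Eq_{n0}$, and \eqref{eq:idle} becomes
\[
x\Bigl[1+\frac{\gamma(1+\beta)(1+m)}{\alpha}\Bigr]=1+(1+\beta)E\,q_{n0}.
\]
For $q=p$ we have $x=y$ and $q_{n0}=0$. So the bracket equals $1/y$, which is \eqref{eq:y}. For $q=\pi$ the same equation then reads $x_2/y=1+(1+\beta)Ev$, which is \eqref{eq:excess}. Finally, $x_2>y$ because $E\ge1/\alpha$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:monotone}}

\begin{proof}
Positivity and continuity follow from Lemma~\ref{lem:ratios}. Term by term in \eqref{eq:omega}, $\Delta$ is nondecreasing in $\gamma$ and $\Delta/\gamma$ is nonincreasing. Hence $\omega$ is nonincreasing and $\gamma\omega$ is nondecreasing. The claim for $B$ follows from \eqref{eq:x2}. The claim for $A$ follows from \eqref{eq:x1}, since $\gamma+\alpha/\gamma$ decreases when $\gamma^2\le t_1^2<\alpha$.

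By \eqref{eq:excess}, $C$ is $1+\beta$ times the product of the positive functions $\gamma y$ and $E/(1-\gamma)$. The first increases by \eqref{eq:y}, because $m$ decreases. The second is
\[
\frac{E}{1-\gamma}=\Bigl[\frac{1}{\alpha(1-\gamma)}+\frac{\alpha+2}{(s+2)h}\Bigr]+\frac{\gamma}{h}\cdot\frac{1-\omega}{s+2}.
\]
The bracket has derivative at least $1/\alpha-1/h^2>0$, and the last term is a product of positive nondecreasing functions. So $C$ is nondecreasing.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:ordering}}

\begin{proof}
By \eqref{eq:pi}, $T_{ps}-T_{is}$ has the sign of $\gamma-t_2$, so $\gamma^g=t_2$. Since $k<1$, we have $t_2<t_1$. On $[t_2,t_1]$, write \eqref{eq:fi} and \eqref{eq:fp} as
\[
\frac{T_{fs}-T_{is}}{v}=B\cdot\Bigl(1-\frac{t_2}{\gamma}\Bigr)-A\cdot(t_1-\gamma),
\qquad
\frac{T_{fs}-T_{ps}}{(1-\gamma)v}=C\cdot\Bigl(1-\frac{t_2}{\gamma}\Bigr)-A\cdot\frac{t_1-\gamma}{1-\gamma}.
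\]
By Lemma~\ref{lem:monotone}, in each expression the first product increases strictly from $0$, and the subtracted product decreases strictly to $0$. Each expression is thus continuous, strictly increasing, negative at $t_2$ and positive at $t_1$. Let $\gamma^b,\gamma^r\in(t_2,t_1)$ be their respective unique zeros.

Together with Proposition~\ref{pro:outside}, this shows that on all of $(0,1)$ the differences $T_{ps}-T_{is}$, $T_{fs}-T_{is}$ and $T_{fs}-T_{ps}$ have the signs of $\gamma-\gamma^g$, $\gamma-\gamma^b$ and $\gamma-\gamma^r$, respectively. At $\gamma=\gamma^b>\gamma^g$ we have $T_{fs}=T_{is}<T_{ps}$, so $\gamma^b<\gamma^r$. The four orderings follow from the three signs.\qed
\end{proof}

\end{document}
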